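# A One-Inequality Proof of the Decoupling Condition for Affine Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex relaxation of a clustering problem is useful only as long as its constraints couple the data points. Silvestri, Reinelt and Schnörr gave a condition under which their relaxation of affine subspace clustering loses this coupling. We give a short, self-contained proof of their theorem. Semidefiniteness and nonnegativity both follow from a single polarization inequality, and the trace constraint is inherited by monotonicity. The proof also gives their critical number of clusters in closed form. As a supplement, we show that this number exceeds the true threshold by at most one.

## 1 Introduction

For data $(A_i,b_i)\in\mathbb R^{l\times d}\times\mathbb R^l$, $i\in[n]:=\{1,\dots,n\}$, affine subspace clustering is the problem

$$\min_{u,x}\sum_{i\in[n]}\sum_{j\in[k]}u_{ij}\|A_ix_j-b_i\|^2, \tag{1}$$

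where $x_1,\dots,x_k\in\mathbb R^d$ are *model parameters* and the variables $u_{ij}\in\{0,1\}$ *assign* each datum to exactly one model. The case $A_i=I$ is $k$-means clustering, for which Peng and Wei [2] studied a semidefinite relaxation. Silvestri, Reinelt and Schnörr [3] introduced a relaxation of the general problem, and later recovered it as the first level of a moment hierarchy [4].

The main result of [3] is the *Decoupling Condition* [3, Theorem 2]. It says that for large $k$ the relaxation splits into $n$ unrelated problems. The argument there passes by symmetry to matrices $\alpha I+\beta J$, where $J$ is the all-ones matrix. It then invokes an upper bound in the order of the doubly nonnegative cone, which is stated without proof [3, Lemma 1], and compares traces. We know of no other proof of the theorem.

A routine completion of that argument needs three separate estimates for a feasible matrix: one for its largest eigenvalue, one for its off-diagonal entries, for instance from $2\times2$ minors, and one for its trace. The first can also be obtained from the semidefiniteness of graph Laplacians, which is used for a related relaxation in [1].

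**Contribution, Organization.** Section 2 recalls the relaxation. Section 3 proves the full theorem from the definitions, with one estimate in place of three. It uses no auxiliary lemma, symmetry reduction, eigenvalues or minors. The witness $\alpha I+\beta J$ and the constants $1$ and $\frac14$ are due to [3], and the polarization identity is classical. What we contribute is the shorter verification and the closed form of the critical value. Section 4, on which the proof does not depend, determines the exact threshold.

## 2 Problem, Convex Relaxation

Throughout, $k,m,d$ are positive integers, $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$, $e$ is their sum and $J=ee^\top$. Let $\mathcal K$ be the cone of symmetric $m\times m$ matrices that are positive semidefinite and entrywise nonnegative. Following [3], set

$$\mathcal M^m_{\nu,d}:=\Big\{\Lambda\in\mathcal K:\ \langle\Lambda,J\rangle=\nu,\ \operatorname{tr}(\Lambda)\ge\frac{\nu}{d+1}\Big\}. \tag{2}$$

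If the $x_j$ are sought in a polytope with $m$ vertices, the relaxation of (1) is

$$\min_\Lambda\sum_{i\in[n]}\langle\Lambda_i,W_i\rangle\quad\text{s.t.}\quad\Lambda^*\in\mathcal M^m_{k,d},\quad\Lambda_i\in\mathcal M^m_{1,d},\quad\Lambda^*-\Lambda_i\in\mathcal M^m_{k-1,d}. \tag{3}$$

The matrices $W_i$ encode the data and play no role below. We say that (3) *decouples* if there is a $\Lambda^*\in\mathcal M^m_{k,d}$ with

$$\Lambda^*-\Lambda\in\mathcal M^m_{k-1,d}\qquad\text{for every }\Lambda\in\mathcal M^m_{1,d}.$$

In that case each $\Lambda_i$ can be optimized on its own.

Write $\operatorname{off}(\Lambda):=\langle\Lambda,J\rangle-\operatorname{tr}(\Lambda)$ for the sum of the off-diagonal entries. The trace constraint in (2) then reads

$$\operatorname{off}(\Lambda)\le\frac{d}{d+1}\,\nu. \tag{4}$$

## 3 Analysis

The following is [3, Theorem 2], with the value $k^*(m,d)$ made explicit.

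**Theorem 1 (Decoupling Condition).** *The relaxation (3) decouples whenever some $\alpha,\beta\in\mathbb R$ satisfy*

$$k=\beta m^2+\alpha m,\qquad\beta\ge\frac14,\qquad\alpha\ge\max\Big\{1,\ \frac\beta d\big(m-(d+1)\big)+\frac1m\Big\}. \tag{5}$$

*Such $\alpha,\beta$ exist if and only if*

$$k\ \ge\ k^*(m,d):=\Big\lceil\max\Big\{m+\frac{m^2}4,\ 1+\frac{d+1}{4d}\,m(m-1)\Big\}\Big\rceil .$$

*Proof.* The equation in (5) determines $\alpha$ from $\beta$. Multiplying the last inequality by $m$ and adding $\beta m^2$ turns it into

$$k\ge\max\Big\{m+\beta m^2,\ 1+\frac{d+1}{d}\,\beta m(m-1)\Big\}. \tag{6}$$

The right side increases with $\beta$. So (5) is solvable exactly when (6) holds for $\beta=\frac14$, which is the second claim.

Now assume (5) and put $\Lambda^*=\alpha I+\beta J\in\mathcal K$. Its entries sum to $k$, and $\operatorname{off}(\Lambda^*)=\beta m(m-1)\le\frac d{d+1}(k-1)$ by (6). In particular, $\Lambda^*\in\mathcal M^m_{k,d}$ by (4).

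Let $\Lambda\in\mathcal M^m_{1,d}$. Its entries are nonnegative and sum to $1$, so $z^\top\Lambda z$ is a weighted average of the products $z_rz_s$ and is at most $\|z\|_\infty^2$. Since $\Lambda$ is also positive semidefinite, all $x,y\in\mathbb R^m$ satisfy

$$4\,x^\top\Lambda y=(x+y)^\top\Lambda(x+y)-(x-y)^\top\Lambda(x-y)\ \le\ \|x+y\|_\infty^2 . \tag{7}$$

Taking $y=x$ gives $x^\top\Lambda x\le\|x\|_\infty^2\le x^\top x\le x^\top\Lambda^*x$. Thus $\Lambda^*-\Lambda$ is positive semidefinite, and so has a nonnegative diagonal. Taking $x=e_r$ and $y=e_s$ with $r\ne s$ gives $\Lambda_{rs}\le\frac14\le\Lambda^*_{rs}$. Hence $\Lambda^*-\Lambda\in\mathcal K$. Its entries sum to $k-1$, and

$$\operatorname{off}(\Lambda^*-\Lambda)\le\operatorname{off}(\Lambda^*)\le\frac d{d+1}(k-1),$$

so $\Lambda^*-\Lambda\in\mathcal M^m_{k-1,d}$ by (4). □

## 4 How Sharp Is the Condition?

Theorem 1 gives a sufficient condition. Inequality (7) is in fact strong enough to reach the exact threshold.

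**Proposition 1 (Exact Threshold).** *The relaxation (3) decouples if and only if*

$$k\ge m+\Big\lfloor\frac{m^2}4\Big\rfloor\qquad\text{and}\qquad k\ge1+\frac{d+1}{4d}\,m(m-1). \tag{8}$$

*In particular, the least such $k$ is $k^*(m,d)$ or $k^*(m,d)-1$, and it is $k^*(m,d)$ when $m$ is even.*

*Proof.* For $m=1$ the set $\mathcal M^1_{\nu,d}$ consists of the number $\nu$, so both decoupling and (8) hold for every $k\ge1$. Let $m\ge2$.

*Sufficiency.* Take $\Lambda^*=\alpha I+\frac14J$ with $\alpha m=k-\frac{m^2}4\ge m-\frac14$. Then $\Lambda^*\in\mathcal K$, its entries sum to $k$, and $\operatorname{off}(\Lambda^*)\le\frac d{d+1}(k-1)$ by (8). The proof of Theorem 1 therefore applies once we show $\|x\|_\infty^2\le x^\top\Lambda^*x$.

Write $x=w+\mu e$ with $e^\top w=0$. Then $x^\top\Lambda^*x=\alpha\|w\|_2^2+k\mu^2$ and $x_r=w^\top(e_r-\frac1me)+\mu$. Since $\|e_r-\frac1me\|_2^2=\frac{m-1}m$ and $k\ge\frac{3m}2$ by (8), the Cauchy–Schwarz inequality gives

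$$x_r^2\le\Big(\frac{m-1}{\alpha m}+\frac1k\Big)\,x^\top\Lambda^*x\le\Big(1-\frac3{4m-1}+\frac2{3m}\Big)\,x^\top\Lambda^*x\le x^\top\Lambda^*x .$$

*Necessity.* Let $\Lambda^*$ be any matrix witnessing decoupling. The set $\mathcal M^m_{1,d}$ contains $e_re_r^\top$ and, for $r\neq s$, the matrix $\frac14(e_r+e_s)(e_r+e_s)^\top$. The latter forces $\Lambda^*_{rs}\ge\frac14$. Therefore

$$\frac{m(m-1)}4\le\operatorname{off}(\Lambda^*)=\operatorname{off}(\Lambda^*-e_1e_1^\top)\le\frac d{d+1}(k-1), \tag{9}$$

which gives the second inequality in (8). Next, the polynomial

$$q(t):=\sum_{r\in[m]}(e_r-te)^\top(\Lambda^*-e_re_r^\top)(e_r-te)=\operatorname{tr}(\Lambda^*)-2kt+mkt^2-m(1-t)^2$$

is nonnegative on $\mathbb R$. As $q'(\frac1m)=2(m-1)\ne0$, it cannot vanish at $\frac1m$. By (9) we have $\operatorname{tr}(\Lambda^*)\le k-\frac{m(m-1)}4$, so

$$0<q\Big(\frac1m\Big)\le\frac{m-1}m\Big(k-\frac{m^2}4-m+1\Big).$$

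Since $k$ is an integer, the first inequality in (8) follows. □

**Examples.** For a square in the plane ($m=4$, $d=2$), the relaxation decouples exactly when $k\ge8=k^*(4,2)$. For a triangle ($m=3$, $d=2$) we have $k^*(3,2)=6$, but decoupling begins at $k=5$, with $\Lambda^*=\frac{11}{12}I+\frac14J$. So both alternatives in Proposition 1 occur.

## 5 Conclusion

Once the trace constraint is read as a bound on the off-diagonal sum, the Decoupling Condition reduces to the single inequality (7). The same inequality, together with two families of test matrices, determines exactly when the relaxation (3) decouples. Like [3, Theorem 2], these results concern (3) without the additional disjunctive constraints of [3, Section 3.3].

## References

1. Bomze, I.M., Frommlet, F., Rubey, M.: Improving SDP bounds for minimizing quadratic functions over the $\ell_1$-ball. arXiv:math/0503174 (2005)
2. Peng, J., Wei, Y.: Approximating $K$-means-type clustering via semidefinite programming. SIAM J. Optimization 18(1), 186–205 (2007)
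3. Silvestri, F., Reinelt, G., Schnörr, C.: A convex relaxation approach to the affine subspace clustering problem. In: Pattern Recognition (Proc. GCPR), pp. 67–78. Springer (2015). doi:10.1007/978-3-319-24947-6_6
4. Silvestri, F., Reinelt, G., Schnörr, C.: Symmetry-free SDP relaxations for affine subspace clustering. arXiv:1607.07387 (2016)
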